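# DEPTH IS NOT A BUDGET: WHAT ROLLOUTS AND SCORES ARE WORTH IN A COMPLETE SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Test-time search samples candidate steps, evaluates them with rollouts or a process reward model (PRM), and continues from the best one. Recent work prices a PRM in rollouts at a single selection point. We determine the most that such a price can buy over a complete search. Suppose a policy solves a problem with probability $p$, and a search reads the outcomes of $N$ rollouts per selection point, in expectation and allocated in any way. When $Np\le1$, the search is correct with probability at most $\mathbf{Np\,e^{1-Np}}$. This ceiling holds for every policy and every depth, and it cannot be lowered. A score enters the same formula by adding its sensitivity to $N$, however it is combined with the rollouts. Under a hard limit of $N$ rollouts per selection point, no depth beats **pass@$(2N+1)$** of the policy, and a resampled beam of width $B$ does not beat pass@$B(2N+1)$. A PRM can break the ceiling only by discriminating at prefixes from which the policy rarely succeeds. In an explicit example, a checker whose one-step gains sum to less than 0.002 points raises final correctness from 0.002% to 34%.

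## 1 INTRODUCTION

A guided search repeats one operation: it samples candidate extensions of a reasoning prefix and chooses among them (Snell et al., 2024). The choice can rest on a PRM (Lightman et al., 2023) or on *rollouts*, which are sampled continuations graded by their final answers. Anonymous (2027) compares the two on fixed candidates. That paper finds that a few rollouts select better than perfect step labels, and it proves that one more rollout per branch is worth its gain on the current ties. It then prices a PRM in rollouts. Its theory concerns one selection point, and it leaves deeper search and larger PRM weights open.

A price matters because of what it implies for the final answer, and one selection point does not reveal this. A search with $H$ rounds and $N$ rollouts per round draws $HN$ rollouts in all. With $K$ candidates per round, the elementary bound allows it to make a trace up to $K^H$ times more likely. Each choice also changes the prefixes that later rounds see. Small gains might therefore compound without limit.

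We prove that they cannot. Our searches use rollouts as evidence about a candidate and then discard them, as the search of Anonymous (2027) does. Take that search's setting of four candidates with four reference-graded rollouts each, and a problem that the policy solves with probability 0.1%. A thousand rounds draw 16,000 rollouts. Final correctness is nevertheless below **3.3%**, and it stays below 3.3% at any greater depth, for any policy and any rule for reading the outcomes.

The paper has three main results.

- **Rollout-guided search has an exact ceiling that does not involve depth.** With an expected budget of $N$ rollouts per selection point, the supremum of final correctness is $Np\,e^{1-Np}$ for $Np\le1$ (Theorem 1). With a hard budget and a resampled beam of width $B$, final correctness is at most pass@$B(2N+1)$ (Theorem 2).
- **A local price controls the complete search.** We measure a selector's gain in units of a single rollout. Adaptive measurements are worth no more than the sum of their sensitivities (Proposition 1). Any selector priced at $N$ obeys the ceiling for $N$ rollouts (Proposition 2).
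- **Average one-step gains can miss almost all of a PRM's value.** A score can pass the ceiling only through prefixes of low recoverability, which such averages barely weight (Example 1). When recoverability changes gradually, an explicit formula converts rollouts and a tie-breaking checker into final correctness (Theorem 4).

Thus a PRM should be priced separately at each level of recoverability, with particular attention to the lowest levels.

## 2 Recoverability, Probes, and Price

### 2.1 Recoverability and complete search

Fix a problem. A *policy* $\pi$ is a Markov chain on prefixes in which each prefix has finitely many extensions. A terminal prefix is correct or incorrect and extends only to itself. The *recoverability* $V(s)$ is the probability that $\pi$ reaches a correct terminal prefix from $s$. Hence

$$V(s)=\mathbb E_{z\sim\pi(\cdot\mid s)}V(z).$$

We write $p=V(s_0)\in(0,1)$ for the initial prefix and $\text{pass@}k=1-(1-p)^k$.

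A *search of depth $H$* runs for $H$ rounds. At a nonterminal prefix $s$, it draws as many independent candidates $z_1,z_2,\ldots\sim\pi(\cdot\mid s)$ as it likes. A *selector* picks an index $J$, and the search moves to $z_J$. After the last round, the policy finishes the prefix $s_H$. *Final correctness* is

$$A=\mathbb E\,V(s_H).$$

Statements about one selection point are conditional on the history before it. There we write $V_j=V(z_j)$, write $V$ for the recoverability of a fresh candidate, and put $v=\mathbb EV$.

### 2.2 What a selector observes

A *probe* measures one candidate $j$. Given all candidates' recoverabilities and all earlier observations, its outcome has a law $Q(\cdot\mid V_j)$. The probe has *sensitivity* $r$ if

$$\mathrm{TV}\big(Q(\cdot\mid u),Q(\cdot\mid u')\big)\le r\,|u-u'|$$

for all $u,u'$ in the support of $V$, where TV is total variation distance. Any PRM called at most once per candidate alongside rollouts is a probe, with $Q$ the conditional law of its score given $V$. Table 1 lists examples.

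Table 1: Sensitivities of common probes.

| Probe | Sensitivity |
|---|---|
| Correctness of one rollout | $1$ |
| Final answer of one rollout, if wrong answers have the same conditional law for all candidates | $1$ |
| One rollout graded with constant true- and false-positive rates | Absolute difference of the rates |
| Binary label that is positive with probability $c(V)$ | Lipschitz constant of $c$ |
| $V$ plus Gaussian noise of standard deviation $\sigma$ | $1/(\sigma\sqrt{2\pi})$ |

A *probing selector* learns about the current candidates only through probes. It chooses each probe and its target adaptively, stops after almost surely finitely many probes, and may select any candidate. It may know the policy, the current prefix, and the entire history. Its *cost* is the sum of the sensitivities of its probes.

*MC value selection* is the probing selector that gives $m$ rollouts to each of $K$ candidates and picks the largest success count, with uniform ties. Under the condition in the second row of Table 1, selection by agreement with the most common answer is also a probing selector of cost $Km$.

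### 2.3 The price of a selector

Our unit is a selector that takes one rollout from $z_1$, keeps $z_1$ if it succeeds, and otherwise takes $z_2$. For any function $\varphi$, it has

$$\mathbb E\varphi(V_J)=\mathbb E[V\varphi(V)]+(1-v)\mathbb E\varphi(V)=\mathbb E\varphi(V)+\operatorname{Cov}(V,\varphi(V)).$$

The *price* of an arbitrary selector at a selection point is the least $\Lambda\ge0$ such that

$$\mathbb E\varphi(V_J)-\mathbb E\varphi(V)\le\Lambda\operatorname{Cov}(V,\varphi(V))\quad\text{for all nondecreasing }\varphi.\tag{1}$$

By linearity, it suffices to check the functions $\varphi(u)=\mathbf 1\{u>t\}$. The definition makes no assumption about what the selector observes. Anonymous (2027) uses the next rollout per branch as the unit, which varies with the budget. Our unit is fixed, so costs can be added.

## 3 Two Test Policies

Two families of policies will show that our bounds are sharp. Both have length $H$ and success probability $p$.

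In the **fatal chain**, each step is valid with probability $\theta=p^{1/H}$ and otherwise ends in an incorrect terminal prefix. The trace is correct after $H$ valid steps. After $i$ valid steps, recoverability is $v_i=\theta^{H-i}$.

In the **insight chain**, each step solves the problem with probability $1-(1-p)^{1/H}$. A trace that is unsolved after $H$ steps is incorrect.

## 4 Results

### 4.1 The exact ceiling

For real $N\ge1$, define

$$U_N(p)=\begin{cases}Np\,e^{1-Np},&p\le1/N,\\[2pt] 1,&p>1/N.\end{cases}$$

**Theorem 1 (Exact ceiling).** *Suppose a search uses a probing selector of expected cost at most $N$ at every selection point. Then, for every policy and every depth,*

$$A\le U_N(p).$$

*Conversely, on fatal chains there are searches that use only rollouts, at most $N$ in expectation at every selection point, and have $A\to U_N(p)$ as $H\to\infty$. (Proof in Appendix B.)*

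Such a search multiplies the success probability by at most $eN$. To reach 50%, it needs $N>0.23/p$, and additional rounds cannot reduce this requirement. The converse also shows that no mixture of probes has a higher ceiling than rollouts of the same cost.

### 4.2 Hard budgets and beams

A *resampled beam of width $B$* keeps probability weights on at most $B$ prefixes. Each new candidate independently draws a parent from these weights and extends it by $\pi$. The selector sees the candidates only through probes, so it does not see their parents. It then places new weights on at most $B$ candidates. After $H$ rounds, one prefix is drawn from the weights and finished by the policy. The case $B=1$ is the search of §2.1.

**Theorem 2 (Hard budgets and beams).** *Let $N\ge1$ be an integer. If a resampled beam of width $B$ makes at most $N$ probes per round, each of sensitivity at most one, then for every policy and every depth,*

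$$A\le1-(1-p)^{B(2N+1)}.$$

*For every $p$ and every $B=N\ge2$, some policy and some such beam using only rollouts have $A\ge\min(1,BNp)/12$. (Proof in Appendix C.)*

Width can therefore multiply the worth of a rollout budget. Depth alone cannot take it beyond pass@$(2N+1)$.

### 4.3 MC value selection

For the standard selector we also obtain a floor. For integers $n\ge1$, let

$$\psi_n(v)=\exp\sum_{k=1}^n\frac{1-(1-v)^k}{k},$$

and let $\gamma$ denote Euler's constant.

**Theorem 3 (Range of MC value selection).** *Run MC value selection with $K\ge2$ and $m\ge1$ for $H$ rounds, on a policy that always terminates within $H$ steps. Write $\psi=\psi_{K-1}$.*

*(a) For every $m$, $A\ge1-(1-p)/\psi(p)$. For $m=1$, this is the limit of $A$ on insight chains as $H\to\infty$.*

*(b) For $m=1$, $A\le p\,\psi(1)/\psi(p)$. Moreover, every trace is at most $\psi(1)<e^\gamma K$ times as likely under the search as under the policy.*

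*(c) For every $m$, on fatal chains $A\to p\,\psi_n(1)/\psi_n(p)$, where $n=(K-1)m$. In particular, the bound on $A$ in (b) is sharp. (Proof in Appendix D.)*

With two candidates and one rollout each, the sharp range is

$$1-(1-p)e^{-p}\le A\le p\,e^{1-p}.$$

Taking $m=1$ and $K=N$ large in (c) shows that the factor 2 in pass@$(2N+1)$ cannot be lowered below $e^\gamma\approx1.78$. In the setting of the introduction, the floor is 0.40%, fatal chains approach 2.20%, and Theorem 2 gives 3.25%.

## 5 Why Depth Does Not Compound

The unit selector raises expected recoverability by $\operatorname{Var}(V)$. Recoverability is a martingale under the policy, so along the policy's own trace these variances have expected sum at most $p(1-p)$. Cutting a trace into more steps divides the same variance among more selection points.

Two obstacles separate this observation from a proof. An adaptive selector might concentrate its probes on unusually informative candidates. A search might also steer toward prefixes with more remaining variance. The next two propositions handle these in turn.

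**Proposition 1 (Price is at most expected cost).** *At every selection point, the price of a probing selector is at most its expected cost. (Proof in Appendix A.)*

In particular, $N$ adaptively placed rollouts gain at most $N$ times as much as one rollout, for every candidate distribution. The proof reveals each probe's outcome through a random partition of the possible recoverabilities. It then finds a potential whose loss at each cut is controlled by the original candidate distribution, regardless of earlier probes.

**Proposition 2 (A local price bounds the complete search).** *Let $\Lambda\ge1$. Suppose an arbitrary selector has price at most $\Lambda$ at every selection point with $v<1/\Lambda$. Then $U_\Lambda(V(s_h))$ is a supermartingale in the round $h$, and $A\le U_\Lambda(p)$. (Proof in Appendix B.)*

**Takeaway.** The spread among candidates that lets rollouts select also lowers the mean of the concave function $U_N$. At a price of at most $N$, selection cannot gain more on this scale than the spread loses.

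## 6 What a PRM Adds to a Complete Search

**Sensitivity adds to the rollout budget.** Give each of $K$ candidates $m\ge1$ rollouts and one score of sensitivity $r$. Theorem 1 gives

$$A\le U_{K(m+r)}(p).$$

This covers tie-breaking, filtering, and weighted combinations with any weight.

**The ceiling breaks only at low recoverability.** By Proposition 2, a search with $A>U_N(p)$ must have price above $N$ at some prefix with $v<1/N$. This holds even if its selector is perfect at all other prefixes. A checker can have such a price, because it can detect an error when every rollout fails.

**Example 1 (A tiny measured gain and a large final gain).** *On the fatal chain, let a checker pass every valid step and pass each invalid step independently with probability $\alpha$. Use it only to break the ties of MC value selection. With $n=(K-1)m$, as $H\to\infty$,*

$$A\to\big(p\,\psi_n(1)/\psi_n(p)\big)^{\alpha}.\tag{2}$$

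*Now measure its one-step tie-breaking gain at selection points on the policy's own traces. In the same limit, the expected sum of these gains over all $H$ steps is at most $p\log(1/p)$. (Proof in Appendix D.)*

Take $K=m=4$, $p=10^{-6}$, and $\alpha=0.1$. The measured gains sum to less than 0.002 percentage points. Yet the checker raises final correctness from 0.002% to **34%**. By Theorem 1, rollouts alone need a budget above **120,000** per selection point to match it.

**Gradual policies follow one curve.** Call a policy *$\delta$-gradual* if no step changes recoverability by more than $\delta$. Suppose each of $K$ candidates gives one reading from a finite set, with a fixed law $Q(\cdot\mid V_j)$ that is three times continuously differentiable in $V_j\in[0,1]$. A fixed randomized rule selects from the readings. Let $a_j(v_1,\ldots,v_K)$ be the resulting probability of selecting $j$, and define

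$$b(v)=\sum_{j=1}^K\partial_ja_j(v,\ldots,v),\qquad
\Psi(p)=\frac{\int_0^p\exp\big(-2\int_0^ub\big)\,du}{\int_0^1\exp\big(-2\int_0^ub\big)\,du}.$$

**Theorem 4 (Final correctness of gradual policies).** *There is a constant $C$, depending only on $K$, $Q$, and the rule, such that every $\delta$-gradual policy and every depth satisfy*

$$|A-\Psi(p)|\le C\delta+\Pr[0<V(s_H)<1].$$

*In particular, consider MC value selection whose ties favor a binary label that is positive with probability $c(V)$, where $c:[0,1]\to(0,1)$ is three times continuously differentiable. For $0<v<1$,*

$$b(v)=\frac{\mathbb E\max_jX_j-mv}{v(1-v)}+\frac{c'(v)}{c(v)}\,\mathbb E\big[1-(1-c(v))^{T-1}\big].\tag{3}$$

*Here the $X_j$ are independent $\mathrm{Binomial}(m,v)$ counts, and $T$ is the number that attain the maximum. (Proof in Appendix E.)*

As $\delta\to0$, the final correctness of a search run to termination depends on the policy only through $p$. Raising $b$ pointwise raises $\Psi$, because it multiplies the density $\Psi'$ by a nonincreasing function. In this limit, a checker with nondecreasing $c$ therefore cannot hurt. The harmful checker in Example C.1 of Anonymous (2027) has a nonmonotone $c$.

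**Takeaway.** A score of bounded sensitivity raises the ceiling no more than a bounded number of rollouts does. A score that finds errors where rollouts almost always fail can be worth far more, even if its average one-step gain is negligible.

## 7 Related Work

**Pricing scores against rollouts.** The closest work is Anonymous (2027), from which we take the recoverability framework, the search protocol, and the idea of a price. Its two-candidate identity shows that a rollout's gain is quadratic in the recoverability gap, which prompted our argument. Yunhe Li et al. (2026) compare process and outcome feedback as training signals. Emadi (2026) bounds credit assignment from outcomes under a contraction assumption. The value of information need not be concave in the number of measurements (Radner & Stiglitz, 1984; Frazier & Powell, 2010), so Proposition 1 cannot rely on diminishing returns.

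**Guarantees for guided search.** Selection by rollouts is a classical policy-improvement method (Tesauro & Galperin, 1996; Bertsekas et al., 1997). Laidlaw et al. (2023) give gap-dependent rollout budgets that suffice for greedy planning. For blockwise best-of-$K$ decoding with arbitrary scores, divergence bounds grow with the number of blocks (Mudgal et al., 2024; Beirami et al., 2024). Rohatgi et al. (2025), Zhu & Lu (2026), and Golowich et al. (2026) analyze sampling with approximate value functions, and He et al. (2026) analyze likelihood-guided beams. Lower bounds in this line of work exhibit hard instances. Our ceilings hold on every instance and use only its success probability. We know of no earlier depth-independent ceiling for rollout-guided search.

**Martingales and weak selection.** Bounding all strategies by one supermartingale is the method of Dubins & Savage (1965). The curve $\Psi$ is the scale function of a diffusion, and for constant $b$ it is the fixation formula of Kimura (1962). Wu et al. (2010) show that, to first order, weak selection depends on a comparison rule only through its slope. Xiaomeng Li (2026) derives a related small-step limit for search with a noisy verifier. Theorem 4 applies this classical mechanism to recoverability, with an error bound that is uniform over policies.

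## 8 Limitations

Correctness is binary, and candidates are freshly sampled in each round. Our rollout bounds do not cover searches that copy a successful rollout, reuse a search tree, backtrack, or track the lineage of beam members. The beam bound assumes independently drawn parents. Theorem 1 is exact for expected budgets. For hard budgets and $B=1$, the best leading constant lies between $e^\gamma$ and 2, and we have not determined it. We report no experiments, and all numbers are evaluations of the formulas above. A learned PRM may have very large sensitivity, in which case its price must be estimated from (1).

## 9 Conclusion

At any depth, a search that reads $N$ rollout outcomes per selection point multiplies the policy's success probability by at most $eN$, and its exact ceiling is $U_N(p)$. The same ceiling binds every selector priced at $N$ rollouts. To pass it, a PRM must distinguish branches from which the policy rarely succeeds.

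## A Adaptive Probes Are Worth at Most Their Cost

This appendix proves Proposition 1. Inequalities (4) and (6) are also used for Theorem 2.

Fix a selection point. Let $\mu$ be the law of $V$, with support $u_1<\cdots<u_L$. An *interval* is a set of consecutive support points.

**Probes as random cuts.** Consider a probe $Q$ of sensitivity $r$. Chaining maximal couplings of consecutive laws gives a random function $f$ on the support with

$$f(u_i)\sim Q(\cdot\mid u_i),\qquad\Pr[f(u_i)\ne f(u_{i+1})]\le r(u_{i+1}-u_i).$$

Once the selector has chosen a probe and a candidate $j$, draw a fresh $f$ and return $f(V_j)$. This preserves the joint law of the recoverabilities, the outcomes, and $J$. Call $u_i$ a *cut* if $f(u_i)\ne f(u_{i+1})$.

Let $\mathcal G_n$ record the selector's private randomness and the first $n$ functions $f$. For each of these functions and each of its cuts $u$, it also records whether the probed candidate has $V_j>u$. This information determines the first $n$ outcomes. By induction on $n$, the $V_j$ are independent given $\mathcal G_n$, and $V_j$ has law $\mu$ conditioned on an interval $I_j$. After the selector stops, we hold all these objects fixed.

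**The potential.** Fix $t$ such that $F=\Pr[V\le t]$ lies in $(0,1)$. For an interval $I$, put

$$x(I)=\Pr[V\in I\mid V\le t],\qquad y(I)=\Pr[V\in I\mid V>t],$$

$$R(I)=Fx(I)+(1-F)\min\{x(I),y(I)\}=\min\{\mu(I),x(I)\}.$$

After $n$ probes, let $\Phi_n=\prod_jR(I_j)/\mu(I_j)$. Every factor lies in $[0,1]$, and unprobed candidates contribute 1. Thus $\Phi_0=1$, and for every $j$,

$$\Pr[V_j\le t\mid\mathcal G_n]=\frac{Fx(I_j)}{\mu(I_j)}\ge F\Phi_n.\tag{4}$$

**One cut.** Define

$$\ell(u)=\frac{\operatorname{Cov}(\mathbf 1\{V>u\},\mathbf 1\{V>t\})}{F}
=\begin{cases}(1-F)\Pr[V\le u\mid V\le t],&u\le t,\\ (1-F)\Pr[V>u\mid V>t],&u>t.\end{cases}$$

Then $0\le\ell\le1$, and

$$\Delta:=\int_0^1\ell(u)\,du=\frac{\operatorname{Cov}(V,\mathbf 1\{V>t\})}{F}=v-\mathbb E[V\mid V\le t].$$

We claim that every interval $I$ and every $u$ satisfy

$$R(I\cap[0,u])+R(I\cap(u,1])\ge(1-\ell(u))R(I).\tag{5}$$

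Write $x=x(I)$ and $y=y(I)$. If $x=0$ or $y=0$, the left side equals $R(I)$. Otherwise $I$ has points on both sides of $t$.

Suppose $u\le t$, and let $a=\Pr[V\le u\mid V\in I,\,V\le t]$. The two pieces have coordinates $(ax,0)$ and $((1-a)x,y)$. Their $R$-values sum to

$$Fx+(1-F)\min\{(1-a)x,y\}\ge R(I)-(1-F)a\min\{x,y\}\ge\big(1-(1-F)a\big)R(I),$$

where the last step uses $\min\{x,y\}\le R(I)$. The set $I\cap[0,t]$ is obtained from the support in $[0,t]$ by deleting some of its lowest points. Hence $a\le\Pr[V\le u\mid V\le t]$, which gives (5).

If $u>t$, let $a=\Pr[V>u\mid V\in I,\,V>t]$. The pieces have coordinates $(x,(1-a)y)$ and $(0,ay)$, and their $R$-values obey the same lower bound. Now only highest points have been deleted, so $a\le\Pr[V>u\mid V>t]$. This proves (5).

**One probe.** Apply (5) to the cuts of $f$ one after another. The resulting pieces $I'$ of the probed interval $I$ satisfy

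$$\sum_{I'}R(I')\ge R(I)\prod_{\text{cuts }u}(1-\ell(u))\ge R(I)\Big(1-\sum_{\text{cuts }u}\ell(u)\Big).$$

The function $\ell$ is constant on each $[u_i,u_{i+1})$, so the last sum has expectation at most $r\Delta$. Given $f$ and $\mathcal G_n$, the probed value lies in $I'$ with probability $\mu(I')/\mu(I)$. Writing $r_{n+1}$ for the next sensitivity, taken as zero after stopping, we obtain

$$\mathbb E[\Phi_{n+1}\mid\mathcal G_n]\ge(1-r_{n+1}\Delta)\Phi_n.\tag{6}$$

*Proof of Proposition 1.* Let $\tau$ be the number of probes and $N$ the expected cost. Since $0\le\Phi_n\le1$, summing (6) and using bounded convergence gives $\mathbb E\Phi_\tau\ge1-N\Delta$. The index $J$ is $\mathcal G_\tau$-measurable, so (4) gives $\Pr[V_J\le t]\ge F(1-N\Delta)$. Equivalently,

$$\Pr[V_J>t]-\Pr[V>t]\le N\operatorname{Cov}(V,\mathbf 1\{V>t\}).$$

For thresholds with $F\in\{0,1\}$, both sides vanish. Thus (1) holds with $\Lambda=N$. □

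## B The Exact Ceiling

*Proof of Proposition 2.* Write $U=U_\Lambda$. It is nondecreasing, and $u\le U(u)\le1$ on $[0,1]$. If $v\ge1/\Lambda$, then $\mathbb EU(V_J)\le1=U(v)$. Otherwise put $a=\Lambda v<1$ and $w=\Lambda V$. By (1),

$$\mathbb EU(V_J)\le\mathbb E[(1+w-a)U(V)].$$

The integrand is at most $we^{1-a}$. For $w\le1$, this follows from $U(V)=we^{1-w}$ and $1+w-a\le e^{w-a}$. For $w>1$, it follows from $U(V)=1$ and $1+w-a\le w(2-a)\le we^{1-a}$.

Since $\mathbb Ew=a$, we get $\mathbb EU(V_J)\le ae^{1-a}=U(v)$. Therefore $A\le\mathbb EU(V(s_H))\le U(p)$. □

**Limits on fatal chains.** Put $\varepsilon=1-p^{1/H}$. Suppose that a search that has made $i$ valid steps next selects an invalid one with probability $\varepsilon g(v_i)+O(\varepsilon^2)$, uniformly in $i$. Let $g$ be bounded and piecewise continuous. The points $\log v_i$ are equally spaced in $[\log p,0]$, with gap $\varepsilon+O(\varepsilon^2)$. The logarithm of the product of the survival probabilities is therefore a Riemann sum up to $O(\varepsilon)$, and

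$$A\longrightarrow\exp\Big(-\int_p^1g(v)\,\frac{dv}{v}\Big).\tag{7}$$

The same holds with $g(v_{i+1})$ in place of $g(v_i)$.

*Proof of Theorem 1.* Propositions 1 and 2 give the upper bound.

For the converse, use the following selector after $i$ valid steps. With probability $\min(1,Nv_i)$, give one rollout to each of $z_1,z_2,\ldots$ until one succeeds, and select that candidate. Otherwise select $z_1$ without a rollout.

Each trial succeeds with probability $v_i$, so the expected number of rollouts is $\min(1,Nv_i)/v_i\le N$. A candidate with a successful rollout is valid. Hence (7) applies with $g(v)=\max(0,1-Nv)$. The integral is $\log\frac1{Np}-1+Np$ for $p\le1/N$ and zero otherwise, so $A\to U_N(p)$. □

## C Hard Budgets and Beams

### C.1 The upper bound in Theorem 2

Fix a round. The candidates are independent and identically distributed, and their mean recoverability $v$ is the weighted mean recoverability of the beam. Appendix A therefore applies. Put $W_j=1-V_j$, $W=1-V$, $q=1-v$, and $k=2N+1$. Let $\alpha_j$ be the new weights. We show that

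$$\mathbb E\Big(\sum_j\alpha_jW_j\Big)^{Bk}\ge q^{Bk}.\tag{8}$$

We may assume $q>0$.

**A variable below every posterior.** Let $\mathcal G=\mathcal G_\tau$, which does not depend on the threshold $t$. Define $W_*\in[0,1]$ by

$$\Pr[W_*\ge w\mid\mathcal G]=\min_j\Pr[W_j\ge w\mid\mathcal G].$$

Only finitely many distinct posteriors occur, so this defines a law.

For $w$ with $\Pr[W\ge w]>0$, write $q_w=\mathbb E[W\mid W\ge w]\le1$. At the threshold $t=1-w$, we have $\Delta=q_w-q$, and so $1-\Delta\ge q/q_w$. With at most $N$ probes of sensitivity at most one, (6) gives $\mathbb E\Phi_\tau\ge(1-\Delta)^N$. By (4),

$$\Pr[W_*\ge w]\ge\Pr[W\ge w]\,(q/q_w)^N.$$

This also holds when $\Pr[W\ge w]=1$.

**A moment inequality.** Put $Z=W/q$, so that $\mathbb EZ=1$. Integrating the last bound and rescaling gives

$$\mathbb EW_*^k\ge q^k\int_0^{\max Z}kw^{2N}\Pr[Z\ge w]\;\mathbb E[Z\mid Z\ge w]^{-N}\,dw.$$

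Bound the convex function $\zeta^{-N}$ below by its tangent at $d(w)=\max(w,1)$. By Fubini's theorem, the integral is at least $\mathbb EG(Z)$, where

$$G(\zeta)=\int_0^\zeta kw^{2N}\Big[\frac{N+1}{d(w)^N}-\frac{N\zeta}{d(w)^{N+1}}\Big]dw
=\begin{cases}\zeta^{2N+1}(N+1-N\zeta),&\zeta\le1,\\ 1+(N+1)(\zeta-1),&\zeta\ge1.\end{cases}$$

Both pieces have value 1 and slope $N+1$ at $\zeta=1$. On $[0,1]$,

$$G''(\zeta)=2N(N+1)(2N+1)\zeta^{2N-1}(1-\zeta)\ge0.$$

Thus $G$ is convex, and Jensen's inequality gives $\mathbb EG(Z)\ge1$. We conclude that

$$\mathbb EW_*^k\ge q^k.\tag{9}$$

**From one candidate to $B$.** Condition on $\mathcal G$, which fixes the weights. Relabel the candidates so that the weights are supported on $1,\ldots,B$. Let $M(n)=\mathbb E[W_*^n\mid\mathcal G]$, with $M(0)=1$.

For nonnegative integers with $n_1+\cdots+n_B=Bk$,

$$\mathbb E\Big[\prod_{j=1}^BW_j^{n_j}\,\Big|\,\mathcal G\Big]\ge\prod_{j=1}^BM(n_j)\ge M(k)^B.$$

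The first inequality uses conditional independence and the definition of $W_*$. The second is Hölder's inequality. By the multinomial theorem, $(\sum_j\alpha_jW_j)^{Bk}$ is a convex combination of these monomials. Its expectation is therefore at least $\mathbb E[M(k)^B]\ge(\mathbb EW_*^k)^B$, and (9) gives (8).

Let $q_H\in[0,1]$ be the weighted mean failure probability of the final beam. Iterating (8) gives

$$1-A=\mathbb Eq_H\ge\mathbb Eq_H^{Bk}\ge(1-p)^{Bk}.\qquad\square$$

### C.2 The lower bound in Theorem 2

Let $K=B=N\ge2$. Take a fatal chain with error probability $\varepsilon$ per step, and insert $L$ deterministic steps after each original step. In each round, draw $K$ candidates and give each one rollout. If some rollout succeeds, put all weight on one successful candidate. Otherwise give each candidate weight $1/K$.

Consider a block consisting of one original step and its $L$ inserted steps, entered with a beam of valid prefixes. Valid candidates have the same recoverability $v$ throughout the block. Let $x$ be the probability that a fresh candidate is invalid, which initially equals $\varepsilon$. With $D\sim\mathrm{Binomial}(K,x)$, the next value is $x'=D/K$ with probability $(1-v)^{K-D}$, and $x'=0$ otherwise. Run indefinitely, this finite chain is almost surely absorbed at 0 or 1.

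For $u\ge0$, put $f(x)=xe^{-Ku(1-x)}$. Then

$$\mathbb Ef(x')=x\big(x+(1-x)(1-v)e^{-u}\big)^{K-1}\le x\exp\big(-(K-1)(1-x)(1-e^{-u-v})\big).$$

Using $1-e^{-z}\ge z/(1+z)$, this is at most $f(x)$ whenever

$$(K-1)v\ge u+Ku^2+Kuv.$$

The condition always holds for $u=0$. If $v\ge K^{-2}$, it also holds for $u=\sqrt v/5$, since the right side is then at most $11Kv/25$. As $f(0)=0$ and $f(1)=1$, the probability of absorption at 1 is at most $f(\varepsilon)$.

Let $L\to\infty$ and then $\varepsilon\to0$. The Riemann sum in (7) gives

$$\liminf A\ge\min(1,K^2p)\exp\Big(-\int_{K^{-2}}^1e^{-K\sqrt v/5}\,\frac{dv}{v}\Big).$$

The integral is at most $2\int_{1/5}^\infty e^{-z}\,dz/z\le2(\log5-\gamma+\tfrac15)<\log12$. Some finite member of this family therefore has $A\ge\min(1,K^2p)/12$. □

## D MC Value Selection and the Checker Example

*Proof of Theorem 3.* Let

$$b_n(v)=\frac{\psi_n'(v)}{\psi_n(v)}=\sum_{k=0}^{n-1}(1-v)^k=\frac{1-(1-v)^n}{v}.$$

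On $[0,1)$, the function $1/b_n(v)-v=1/\sum_{k=1}^n(1-v)^{-k}$ is decreasing. Hence $b_n'+b_n^2\ge0$, so $\psi_n$ is convex.

Take $m=1$, and consider a prefix $s$ with recoverability $v>0$. A candidate whose rollout succeeds is selected with probability $(1-(1-v)^K)/(Kv)$. One whose rollout fails is selected with probability $(1-v)^{K-1}/K$. The search therefore moves to an extension $z$ with probability $\pi(z\mid s)\,w(V(z))$, where

$$w(u)=u\,\frac{1-(1-v)^K}{v}+(1-u)(1-v)^{K-1}=1+b_{K-1}(v)(u-v)\le\frac{\psi(u)}{\psi(v)}.\tag{10}$$

The inequality is the tangent bound for $\psi$. If $v=0$, all extensions have recoverability zero and $w=1$, so it still holds.

For (b), multiply (10) along a trace. Its probability under the search is at most $\psi(V(s_H))/\psi(p)\le\psi(1)/\psi(p)$ times its probability under the policy. Summing over correct traces gives the bound on $A$. Also $\psi(p)\ge1$ and $\log\psi(1)=\sum_{k<K}1/k<\log K+\gamma$.

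For (a), let $h(u)=(1-u)/\psi(u)$, which is decreasing. When $m=1$, (10) gives

$$\mathbb Eh(V_J)\le\frac{\mathbb E[1-V]}{\psi(v)}=h(v).$$

For general $m$, the binomial family has monotone likelihood ratios, so the posterior mean of $h(V_j)$ is nonincreasing in the success count. Selecting the largest count thus minimizes $\mathbb Eh(V_J)$ among all rules based on these rollouts. One such rule reads only each candidate's first rollout, so the inequality holds for every $m$. At termination, $h$ is the indicator of failure. Therefore $1-A\le h(p)$.

On the insight chain, the only failing trace has recoverabilities $p=u_0>\cdots>u_H=0$, with gaps $O(1/H)$. For $m=1$, (10) gives

$$1-A=(1-p)\prod_{i<H}\big(1-b_{K-1}(u_i)(u_i-u_{i+1})\big)\longrightarrow\frac{1-p}{\psi(p)}.$$

For (c), consider a valid prefix of the fatal chain. Exactly one candidate is invalid with probability $K\varepsilon+O(\varepsilon^2)$, and several are invalid with probability $O(\varepsilon^2)$. A single invalid candidate is selected exactly when the other $n=(K-1)m$ rollouts all fail and it wins the $K$-way tie. Thus (7) applies with $g(v)=(1-v)^n$. Since $g(v)/v=1/v-b_n(v)$, the limit is $p\,\psi_n(1)/\psi_n(p)$. □

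*Proof of Example 1.* In the argument for (c), a single invalid candidate must now also pass the checker. Hence $g(v)=\alpha(1-v)^n$, and (7) gives (2).

On the policy's own trace, the prefix after $i$ steps is valid with probability $\theta^i$. At such a prefix, MC value selection picks an invalid step with probability at most $\varepsilon$. The checker therefore gains at most $\varepsilon v_{i+1}$ there, and it gains nothing after an error. The expected sum of its gains is at most

$$\sum_{i<H}\theta^i\varepsilon\,\theta^{H-i-1}=\frac{H\varepsilon p}{\theta}\longrightarrow p\log(1/p).\qquad\square$$

## E Gradual Policies

*Proof of Theorem 4.* For $f\in C^3[0,1]$, put

$$\Gamma(v_1,\ldots,v_K)=\sum_ja_j(v_1,\ldots,v_K)f(v_j).$$

This function is three times continuously differentiable, and $\mathbb Ef(V_J)=\mathbb E\Gamma(V_1,\ldots,V_K)$. Since $\sum_ja_j=1$,

$$\sum_i\partial_i^2\Gamma(v,\ldots,v)=f''(v)+2b(v)f'(v).$$

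The differences $V_i-v$ are independent, centered, and bounded by $\delta$. Let $\sigma^2$ be their variance. In the Taylor expansion of $\Gamma$ at $(v,\ldots,v)$, the linear and mixed quadratic terms have mean zero. Hence

$$\Big|\mathbb Ef(V_J)-f(v)-\frac{\sigma^2}{2}\big(f''(v)+2b(v)f'(v)\big)\Big|\le C_f\,\delta\sigma^2,\tag{11}$$

where $C_f>0$ depends only on $f$, $K$, $Q$, and the rule.

First take $f(u)=e^{\lambda u}$ with $\lambda=1+2\max|b|$, so that $f''+2bf'\ge1$. If $\delta\le\delta_0:=1/(4C_f)$, then (11) gives $\mathbb Ef(V_J)-f(v)\ge\sigma^2/4$. Summing over the rounds $h$ of the search gives

$$\mathbb E\sum_{h<H}\sigma_h^2\le4e^\lambda.$$

Next take $f=\Psi$, which satisfies $\Psi''+2b\Psi'=0$. Summing (11) gives

$$|\mathbb E\Psi(V(s_H))-\Psi(p)|\le4e^\lambda C_\Psi\,\delta.$$

The functions $\Psi(u)$ and $u$ agree at 0 and 1 and differ by at most 1 elsewhere. This proves the bound for $\delta\le\delta_0$. Taking $C\ge1/\delta_0$ covers larger $\delta$.

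It remains to prove (3). The reading of candidate $j$ consists of its count $X_j$ and its label $Y_j\in\{0,1\}$, which are independent given $V_j$. Differentiate their likelihood in $a_j$ and sum over $j$. With all recoverabilities equal to $v$, this gives

$$b(v)=\frac{\mathbb EX_J-mv}{v(1-v)}+\frac{c'(v)\,\big(\mathbb EY_J-c(v)\big)}{c(v)(1-c(v))}.$$

The selected count is $X_J=\max_jX_j$. The selected label is positive exactly when some tied candidate's label is positive, so $\mathbb EY_J=\mathbb E[1-(1-c(v))^T]$. Substitution gives (3). □
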